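# Optimal error exponents for kernel classifiers with missing covariates and data-driven smoothing parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the probability that a kernel classifier with data-driven bandwidths has an error more than $\epsilon$ above the optimal one, when covariates can be missing under an arbitrary mechanism. For the data-splitting classifier of Demirdjian and Mojirsheibani (2019), we obtain an exponent that depends on neither the dimension nor the kernels, and we show that it is sharp as $\epsilon\to0$. We then propose a full-sample selector for which the probability is eventually at most $e^{-n\epsilon^2/2}$, for every distribution and all regular kernels, with no shatter coefficient. At every distribution with noisy labels, its exponent is the best that a universally consistent classifier can have, for all but countably many $\epsilon$. In high dimensions, nonrandom bandwidths cannot achieve these bounds.

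**Keywords** Classification · Kernel · Missing covariate · Bandwidth · Large deviations

## 1 Introduction

Suppose that a label $Y\in\{0,1\}$ is to be predicted from a covariate vector $\mathbf Z$, part of which may be missing, both in the data and in the new observation. Write $L(\phi)$ for the misclassification probability of a classifier $\phi$, conditional on the data, and $\phi_B$ for the optimal classifier. The reliability of a rule $\phi_n$ built from $n$ observations is measured by how fast $P\{L(\phi_n)-L(\phi_B)>\epsilon\}$ decreases.

Demirdjian and Mojirsheibani (2019) build a class $\Phi_m$ of kernel classifiers from $m$ observations. They select the member $\hat\phi_n$ that makes the fewest errors on the other $\ell=n-m$. Their main result (Theorem 2) states that, for regular kernels, any distribution and large $n$,

$$P\{L(\hat\phi_n)-L(\phi_B)>\epsilon\}\le 4e^8E[S(\Phi_m,\ell^2)]e^{-\ell\epsilon^2/8}+2e^{-c_1m\epsilon^2},\tag{1}$$

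where $S$ is the shatter coefficient. Their proof gives $c_1=1/(1024\rho^2)$. Here $\rho\ge1$ is a covering constant that depends on the kernels and the dimension. It comes from the inequality of Devroye and Krzyżak (1989) for nonrandom bandwidths; see also Devroye et al. (1996, Chaps. 10 and 25).

Later work on incomplete data includes the minimax rates of Sell et al. (2024), and the bandwidth selector of Mojirsheibani (2025) for missing labels, which is again analyzed through shatter coefficients. For complete data, Kerkyacharian et al. (2014) find the optimal exponent up to constants under margin and entropy conditions. Hendel and Feder (2024) study distribution-dependent exponents for empirical risk minimization over a fixed class. Exact exponents are known for the $L_1$ error of density estimates; see Louani (2000), Beirlant et al. (2001) and Lei (2006). We know of no corresponding result for kernel classifiers with selected bandwidths and arbitrary distributions.

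Section 2.1 describes the setup. In Sect. 2.2 we improve (1) for the same classifier under the same assumptions. For the usual kernels the exponent becomes $(m\ell/n)\epsilon^2/2$, which is sharp to first order in $\epsilon$ and is at most $n\epsilon^2/8$. In Sect. 2.3 we give a selector that does not split the sample. It attains $n\epsilon^2/2$ and, more precisely, the optimal distribution-dependent exponent. Section 3 contains examples, and the proofs are in the Appendix.

## 2 Main results

### 2.1 Kernel classifiers and the excess error

Let $\mathbf Z=(\mathbf X',\mathbf V')'\in\mathbb R^{d+p}$, where $\mathbf X\in\mathbb R^d$ is always observed. Put $\delta=1$ if $\mathbf V$ is observed and $\delta=0$ if not. The distribution of $(\mathbf Z,\delta,Y)$ is arbitrary.

The observed covariate is $W=\mathbf X$ when $\delta=0$ and $W=\mathbf Z$ when $\delta=1$. It lies in the disjoint union $\mathcal W$ of $\mathbb R^{s_0}$ and $\mathbb R^{s_1}$, where $s_0=d$ and $s_1=d+p$. Points in different components are regarded as infinitely far apart.

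Put $\sigma=2Y-1$ and $t(w)=E(\sigma\mid W=w)$. Let $F$ and $\mu$ be the laws of $(W,\sigma)$ and $W$. Then $\phi_B=I\{t>0\}$, and the excess error of $\phi$ is

$$\mathcal E(\phi):=L(\phi)-L(\phi_B)=\int_{\{\phi\ne\phi_B\}}|t|\,d\mu .$$

The Borel kernels $K_j:\mathbb R^{s_j}\to[0,\infty)$, $j=0,1$, are assumed only to be *regular*. This means that for some $b,r>0$ we have $K_j(x)\ge b$ whenever $\|x\|<r$, and that $\bar K_j(x)=\sup_{\|y-x\|<r}K_j(y)$ is integrable. Such kernels vanish at infinity and are bounded, say by $B$.

For $h=(h_0,h_1)$ put $|h|=\max(h_0,h_1)$. Let $k_h(w,u)=K_j((u-w)/h_j)$ if $w$ and $u$ both lie in $\mathbb R^{s_j}$, and $k_h(w,u)=0$ otherwise. Given iid data $D_n=\{(W_i,\sigma_i)\}_{i\le n}$, the kernel classifier of Mojirsheibani and Montazeri (2007) is

$$\phi_{n,h}=I\{\hat t_{n,h}>0\},\qquad \hat t_{n,h}(w)=\frac{\sum_{i\le n}\sigma_ik_h(w,W_i)}{\sum_{i\le n}k_h(w,W_i)},$$

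with $0/0=0$. As usual, selected bandwidths and suprema over $h$ are assumed measurable.

As in (1), the sample size from which our bounds hold may depend on the distribution, the kernels and $\epsilon$. Dependence on the distribution is unavoidable (Devroye et al. 1996, Theorem 7.2).

### 2.2 Data splitting

Fix $A_0,A_1>0$ and let $\Phi_m=\{\phi_{m,h}:h\in(0,A_0]\times(0,A_1]\}$ be built from the training sample $D_m$. Let $\hat\phi_n\in\Phi_m$ minimize the number of errors on the remaining $\ell$ observations. Let $S(\Phi_m,k)$ be the largest number of labelings that $\Phi_m$ induces on $k$ points.

**Theorem 1** *Let $K_0$ and $K_1$ be regular. The following hold for every distribution and every $\epsilon\in(0,1)$.*

*(i) For each $u\in(0,\epsilon)$, all large $m$ and all $\ell\ge1$,*

$$P\{\mathcal E(\hat\phi_n)>\epsilon\}\le4e^8E[S(\Phi_m,\ell^2)]e^{-\ell u^2/2}+e^{-m(\epsilon-u)^2/2}.$$

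*(ii) Suppose that $S(\Phi_m,\ell^2)\le S_n$ for a nonrandom $S_n$. For each $\gamma\in(0,1)$ there is a constant $C_\gamma$, depending only on $\gamma$, such that for all large $m$ and all $\ell\ge1$,*

$$P\{\mathcal E(\hat\phi_n)>\epsilon\}\le C_\gamma S_n\exp\Big\{-(1-\gamma)\frac{m\ell}{n}\,\frac{\epsilon^2}{2}\Big\}.$$

The choice $u=\epsilon/2$ gives (1) with $c_1=1/8$, in every dimension. For exponential and polynomial kernels, the counts in Devroye et al. (1996, Chap. 25) are polynomial in $n$ for each bandwidth. Their product can serve as $S_n$, which then has no effect on the exponent when $m/n\to\pi\in(0,1)$. The next result shows that this exponent is sharp.

**Theorem 2** *Let $K_0$ and $K_1$ be regular and let $m/n\to\pi\in(0,1)$. There is a constant $C$, depending only on $B/b$, such that for each $\epsilon\in(0,1/C)$ some distribution satisfies*

$$\liminf_{n\to\infty}\frac1n\log P\{\mathcal E(\hat\phi_n)>\epsilon\}\ge-\pi(1-\pi)(1+C\epsilon)\frac{\epsilon^2}{2}.$$

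*Remark 1* Demirdjian and Mojirsheibani (2019, Sect. 2.3) point out that the choice of $m/n$ is unclear. For the usual kernels, Theorems 1 and 2 show that the even split maximizes the worst-case exponent to first order in $\epsilon$. The maximum is $n\epsilon^2/8$.

### 2.3 A full-sample method

Let $\mathcal P_h$ be the partition of $\mathcal W$ that cuts $\mathbb R^{s_j}$ into a grid of half-open cubes of side $rh_j/\sqrt{s_j}$. Write $C(w)$ for the cell containing $w$. Let $\bar t_{n,h}(w)$ be the average of those $\sigma_i$ with $W_i\in C(w)$, or $0$ if there are none. Our criterion is

$$\Gamma_n(h)=|h|+\frac1n\sum_{i=1}^n\big|\hat t_{n,h}(W_i)-\bar t_{n,h}(W_i)\big|.$$

The idea of choosing a bandwidth by comparing two estimates goes back to the double kernel method of Devroye (1989) for densities.

We search over nonrandom finite sets $G_n$ of bandwidth pairs such that

- **(G1)** $\log|G_n|=o(n)$;
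- **(G2)** $\min_{h\in G_n}\min_j nh_j^{s_j}\to\infty$;
- **(G3)** for some $k_0$, each pair $(2^{-k},2^{-k})$ with $k\ge k_0$ belongs to $G_n$ for all large $n$.

One such choice is the *dyadic grid* of all $(2^{-i_0},2^{-i_1})$ with $1\le2^{i_js_j}\le n/\log n$.

Fix a nonrandom sequence $0\le\tau_n\to0$. Take any $h^*\in G_n$ with

$$\Gamma_n(h^*)\le\min_{h\in G_n}\Gamma_n(h)+\tau_n,\tag{2}$$

and put $\phi_n^*=\phi_{n,h^*}$. To describe its performance, define $c(w)=1-\sqrt{1-t(w)^2}$ and

$$R(\epsilon)=\inf\Big\{-\log\Big(1-\int_Ac\,d\mu\Big):\ A\subset\mathcal W\text{ Borel},\ \int_A|t|\,d\mu>\epsilon\Big\},$$

where $\inf\emptyset=\infty$. The function $R$ is nondecreasing, and $R(\epsilon-)$ denotes its left limit.

**Theorem 3** *Let $K_0$ and $K_1$ be regular and let (G1)–(G3) hold. For every distribution and every $\epsilon\in(0,1)$,*

$$\limsup_{n\to\infty}\frac1n\log P\{\mathcal E(\phi_n^*)>\epsilon\}\le-R(\epsilon-)\le\frac12\log(1-\epsilon^2).$$

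*In particular, for all large $n$,*

$$P\{L(\phi_n^*)-L(\phi_B)>\epsilon\}\le e^{-n\epsilon^2/2}.\tag{3}$$

By the Borel–Cantelli lemma, $\phi_n^*$ is strongly consistent for every distribution. The exponent cannot be improved, even by rules that are not of kernel type.

**Theorem 4** *Let $\psi_n$ be any classifier that is weakly consistent for all distributions. If $|t|<1$ $\mu$-a.e., then for every $\epsilon\in(0,1)$,*

$$\liminf_{n\to\infty}\frac1n\log P\{\mathcal E(\psi_n)>\epsilon\}\ge-R(\epsilon).$$

For such distributions, $n^{-1}\log P\{\mathcal E(\phi_n^*)>\epsilon\}$ therefore converges to the optimal value $-R(\epsilon)$ at every continuity point of $R$.

*Remark 2* If $W$ is constant and $t=t_0\in(\epsilon,1)$, then $R(\epsilon)=-\frac12\log(1-t_0^2)$. Letting $t_0\downarrow\epsilon$ shows that the distribution-free exponent in Theorem 3 is exactly optimal for every $\epsilon$.

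Some noise condition is needed in Theorem 4. Given a distribution with $|t|=1$, a universally consistent rule may output that distribution's $\phi_B$ for as long as it fits all the data. Its excess error at that distribution is then always zero.

The proof of (1) compares $\hat\phi_n$ with a classifier whose bandwidths are nonrandom. No such comparison can give a dimension-free exponent.

**Theorem 5** *Let $K_1(x)$ be $I\{\|x\|\le1\}$ or $e^{-\|x\|^2}$, let $d+p\ge400$, and let $0<\epsilon\le1/4$. For every nonrandom sequence $h(n)$ with $|h(n)|\to0$, there is a distribution such that*

$$\limsup_{n\to\infty}\frac1n\log P\{\mathcal E(\phi_{n,h(n)})>\epsilon\}\ge-33\,e^{-(d+p)/192}\epsilon^2 .$$

Thus selecting the bandwidths from the data improves the worst-case exponent by a factor that grows exponentially with the dimension. We have not optimized the constants.

The tolerance in (2) allows the method to be combined with any other selector $\tilde h\in G_n$: keep $\tilde h$ if it satisfies (2), and otherwise minimize $\Gamma_n$. Theorem 3 applies to the combined rule. In smooth problems, bandwidths of the usual polynomial orders are almost never rejected.

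**Theorem 6** *Let $\tau_n=1/\log n$, let $|G_n|$ grow at most polynomially, and let $\int\|x\|\bar K_j(x)dx<\infty$ for $j=0,1$. Suppose that $\mu$ has bounded support in each component, and that $t$ is Hölder continuous on this support. Fix $a>0$. For all large $n$, with probability at least $1-\exp(-n^{a/3})$, condition (2) holds for every $h\in G_n$ with $|h|\le n^{-a}$ and $\min_jnh_j^{s_j}\ge n^a$.*

If $\tilde h$ takes values in this range, the combined rule therefore keeps every polynomial rate of convergence that $\tilde h$ has.

## 3 Examples

The following examples are exact calculations rather than simulations.

*Example 1* Let $\mu$ be nonatomic and $|t|\equiv t_0\in(0,1)$. For $\epsilon<t_0$,

$$R(\epsilon)=-\log\Big\{1-\frac{\epsilon}{t_0}\Big(1-\sqrt{1-t_0^2}\Big)\Big\}.$$

Table 1 takes $t_0=0.6$, so that $L(\phi_B)=0.2$, with $\epsilon=0.06$ and Gaussian kernels.

**Table 1** Exponents per observation in Example 1

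| Classifier and bound | Exponent |
|---|---|
| $\hat\phi_n$ with $m=\ell$, bound (1) | $1.8\times10^{-6}/\rho^2$ |
| $\hat\phi_n$ with $m=\ell$, Theorem 1(ii) | $4.5\times10^{-4}$ |
| $\phi_n^*$, bound (3) | $1.8\times10^{-3}$ |
| $\phi_n^*$, exact value | $2.0\times10^{-2}$ |

*Example 2* The shatter coefficient, which is absent from (3), cannot be deleted from Theorem 1. We exhibit a regular kernel for which $\hat\phi_n$ is inconsistent.

Take $d=p=1$, $\delta\equiv1$, $m=\ell$ and

$$K_1(u)=I\{\|u\|\le1\}+\sum_{j\ge2}2^{-j}\xi_jI\{j\le|u_1|<j+1,\ |u_2|\le1\},\qquad \xi_j\in\{0,1\}.$$

With probability $3/4$, let $\mathbf Z$ be uniform on $[0,1]\times\{0\}$ and let $Y$ be an independent fair bit. Otherwise, let $\mathbf Z$ be uniform on $\{0\}\times[1,2]$ and let $Y=1$. Then $L(\phi_B)=3/8$.

For $h_1\ge m^{-2}$, the kernel weight between two points of the support is piecewise constant in $h_1$, with $O(m^2)$ pieces. These rules therefore have a polynomial shatter coefficient on the support. By (4) below, their test errors are uniformly at least $3/8-o_P(1)$.

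Now draw the $\xi_j$ as independent fair bits. Almost surely, the distances between training and test points on the horizontal segment are positive and distinct. Hence there is a sequence of values $h_1\to0$ along which all the indices $\lfloor\text{distance}/h_1\rfloor$ are distinct and at least $2$. Almost surely, for one of these values the positive weights fall exactly on the pairs with equal labels. By Fubini's theorem, some fixed sequence $(\xi_j)$ has this property for almost all data and all $m$.

The resulting rule makes no test error on the horizontal segment, provided that this segment contains a training point with label $1$. Its test error is thus at most $1/4+o_P(1)$. So the selected $h_1$ is below $m^{-2}$ with probability tending to one. Any such rule outputs $0$ on the vertical segment, apart from a set of length at most $2/m$. Therefore $\mathcal E(\hat\phi_n)\to1/4$ in probability.

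## Appendix: Proofs

We use three standard facts. Below, $\mathrm{KL}$ is the Kullback–Leibler divergence, and $F_n$ and $\mu_n$ are the empirical versions of $F$ and $\mu$.

First, let $\hat L_\ell$ be the error frequency on $\ell$ iid observations. For a fixed class $\Phi$ and $0<x\le1$, Devroye (1982) gives

$$P\Big\{\sup_{\phi\in\Phi}|\hat L_\ell(\phi)-L(\phi)|>x\Big\}\le4e^8S(\Phi,\ell^2)e^{-2\ell x^2}.\tag{4}$$

Second, by Sanov's theorem (Dembo and Zeitouni 1998, Sect. 6.2), the sets $\{Q:\mathrm{KL}(Q\|F)\le T\}$ are weakly compact, and every weakly closed set $\mathcal F$ satisfies

$$\limsup_{n\to\infty} n^{-1}\log P\{F_n\in\mathcal F\}\le-\inf_{Q\in\mathcal F}\mathrm{KL}(Q\|F).$$

Third, the data-processing inequality gives, for any event $H$ determined by $n$ observations,

$$Q^n(H)\log\{1/F^n(H)\}\le n\,\mathrm{KL}(Q\|F)+\log2.\tag{5}$$

For a law $Q$ on $\mathcal W\times\{-1,1\}$ with first marginal $\nu$, and a bounded function $k\ge0$, put

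$$N_Q^k(w)=\int\sigma k(w,u)\,Q(du,d\sigma),\qquad M_Q^k(w)=\int k(w,u)\,\nu(du).$$

Let $\bar k_h(w,u)=I\{u\in C(w)\}$. With $Q=F_n$, the ratio $N_Q^k/M_Q^k$ equals $\hat t_{n,h}$ for $k=k_h$ and $\bar t_{n,h}$ for $k=\bar k_h$. Finally, define

$$\kappa(x)=\max_j\,(\sqrt{s_j}/r)^{s_j}\int_{\|y\|\ge x-r}\bar K_j(y)\,dy .$$

This function is finite, and it decreases to $0$ as $x\to\infty$.

We need three lemmas, which are proved after the theorems. The first is a form of the covering lemma of Devroye and Krzyżak (1989).

**Lemma 1** *The following hold for every $Q$.*

*(a) $M_Q^{k_h}(w)\ge b\,\nu(C(w))$. Also, for all $u$ and all $a\ge0$,*

$$\sum_{C\in\mathcal P_h}\sup_{w\in C}k_h(w,u)I\{\|w-u\|\ge a\}\le\kappa(a/|h|).$$

*(b) Let $\mathcal K_hf=\int k_h(\cdot,u)f(u)\nu(du)/M_Q^{k_h}$. If $f$ is bounded and has modulus of continuity $\omega_f$ on the support of $\nu$, then*

$$\|\mathcal K_hf-f\|_{L_1(\nu)}\le\omega_f(a)+2b^{-1}\|f\|_\infty\kappa(a/|h|).$$

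*(c) For $k=k_h$ and for $k=\bar k_h$, we have $M_Q^k>0$ $\nu$-a.e., and $N_Q^k/M_Q^k\to E_Q(\sigma\mid W=\cdot)$ in $L_1(\nu)$ as $|h|\to0$.*

The second lemma shows that some bandwidth has a small criterion, except on an event of superexponentially small probability.

**Lemma 2** *Under (G3), for every $\tau>0$,*

$$\frac1n\log P\Big\{\min_{h\in G_n}\Gamma_n(h)>\tau\Big\}\to-\infty.$$

The third lemma bounds the probability that a bandwidth has a small criterion but a large excess error.

**Lemma 3** *Assume (G2). For all $0<\epsilon'<\epsilon$ and $a>0$ there is $\tau>0$ such that*

$$\limsup_{n\to\infty}\frac1n\log\max_{h\in G_n}P\{\Gamma_n(h)\le\tau,\ \mathcal E(\phi_{n,h})>\epsilon\}\le\log\big(e^{-R(\epsilon')}+a\big)+a .$$

### Proof of Theorem 1

Put $\Delta_m=\inf_{\phi\in\Phi_m}\mathcal E(\phi)$. We use Theorem 3, whose proof does not depend on this one. Apply it to $D_m$, with the dyadic grid intersected with $(0,A_0]\times(0,A_1]$. Since $\phi_m^*\in\Phi_m$, for each $x\in(0,1)$ and all large $m$,

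$$P\{\Delta_m>x\}\le e^{-mx^2/2}.\tag{6}$$

Also, $\mathcal E(\hat\phi_n)-\Delta_m\le2\sup_{\Phi_m}|\hat L_\ell-L|$. Hence (4) gives, for $0\le u\le1$,

$$P\{\mathcal E(\hat\phi_n)-\Delta_m>u\mid D_m\}\le4e^8S(\Phi_m,\ell^2)e^{-\ell u^2/2}.\tag{7}$$

Part (i) follows from (7) and from (6) with $x=\epsilon-u$.

For (ii), choose an integer $J$ with $(1-1/J)^2\ge1-\gamma$, and put $x_j=j\epsilon/J$. Partition the sample space into

$$H_0=\{\Delta_m\le x_1\},\qquad H_j=\{x_j<\Delta_m\le x_{j+1}\}\ \ (0<j<J),\qquad H_J=\{\Delta_m>\epsilon\}.$$

For large $m$, (6) gives $P(H_j)\le e^{-mx_j^2/2}$ for all $j$. By (7), for $j<J$,

$$P(H_j\cap\{\mathcal E(\hat\phi_n)>\epsilon\})\le4e^8S_n\exp\{-[mx_j^2+\ell(\epsilon-x_{j+1})^2]/2\}.$$

Since $mx^2+\ell y^2\ge(m\ell/n)(x+y)^2$, the term in square brackets is at least $(1-\gamma)(m\ell/n)\epsilon^2$. The resulting bound also covers $P(H_J)$, because $m\ge m\ell/n$. Summing over $j$ proves (ii) with $C_\gamma=4e^8(J+1)$. □

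### Proof of Theorem 2

Put $\eta=\epsilon(1+\epsilon)$, $\omega=3B/b$, $x=(1-\pi)\eta$ and $\theta=x\epsilon$. Throughout, $\epsilon\le1/4$ is small, and the $O(\epsilon)$ terms depend only on $\omega$.

Choose $z_1,z_3\in\mathbb R^{d+p}$ with $0<\|z_1-z_3\|<rA_1$. Since $K_1$ vanishes at infinity, there is $h_*\in(0,A_1]$ such that $K_1((z_3-z_1)/h_1)<b\theta$ for all $h_1<h_*$. Choose a third point $z_2$ with $\|z_2-z_3\|<rh_*$.

Let $\delta\equiv1$, and give $z_1,z_2,z_3$ the masses $v=1-(1+\omega)\eta$, $\eta$ and $\omega\eta$. Set $Y=0$ at $z_2$ and $Y=1$ at $z_3$. Let $F_{(y)}$ be the law of this form with $E[\sigma I\{W=z_1\}]=y$. The true law is $F=F_{(x)}$. By Taylor's formula, for $|y|\le2\eta$,

$$\mathrm{KL}(F_{(y)}\|F)\le\frac{(y-x)^2}{2v(1-4\eta^2/v^2)}=(1+O(\epsilon))\frac{(y-x)^2}2.\tag{8}$$

Let $a_j=m^{-1}\sum_{i\le m}\sigma_iI\{W_i=z_j\}$. Define the training event

$$H=\{-3\theta<a_1<-\theta,\ \ |a_2+\eta|<\theta,\ \ |a_3-\omega\eta|<\theta\}.$$

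On $H$ we have $ba_3>2B\eta\ge B(|a_1|+|a_2|)$. Hence $\phi_{m,h}(z)=1$ whenever $\|z-z_3\|<rh_1$. In particular, $h_1=A_1$ gives a rule that outputs $1$ at all three points, and every rule with $h_1\ge h_*$ outputs $1$ at $z_2$. For $h_1<h_*$,

$$\sum_ja_jK_1((z_j-z_1)/h_1)\le-b\theta+K_1((z_3-z_1)/h_1)<0,$$

so the rule outputs $0$ at $z_1$.

Let $H'$ be the event that the $\sigma_i$ of the test points at $z_1$ or $z_2$ have a positive sum. On $H'$, the rule that outputs $1$ everywhere makes fewer test errors than any rule that outputs $0$ at $z_1$. On $H\cap H'$ we therefore have $\hat\phi_n(z_2)=1$, and so $\mathcal E(\hat\phi_n)\ge\eta>\epsilon$.

The events $H$ and $H'$ are independent. The probability of $H$ tends to one under $F_{(-2\theta)}$, and that of $H'$ tends to one under $F_{(\eta+\pi\eta\epsilon)}$. By (5) and (8),

$$\liminf\frac1n\log P(H\cap H')\ge-(1+O(\epsilon))\frac{\eta^2}2\big[\pi(1-\pi)^2+(1-\pi)\pi^2\big].$$

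The term in square brackets equals $\pi(1-\pi)$. □

### Proof of Theorem 3

Fix $\epsilon'<\epsilon$ and $a>0$, and take $\tau$ from Lemma 3. Once $\tau_n\le\tau/2$,

$$P\{\mathcal E(\phi_n^*)>\epsilon\}\le P\Big\{\min_{G_n}\Gamma_n>\frac\tau2\Big\}+|G_n|\max_{h\in G_n}P\{\Gamma_n(h)\le\tau,\ \mathcal E(\phi_{n,h})>\epsilon\}.$$

Apply Lemmas 2 and 3 together with (G1). Letting $a\downarrow0$ and then $\epsilon'\uparrow\epsilon$ gives the first inequality.

If $\int_A|t|\,d\mu>\epsilon'$, then Jensen's inequality gives

$$1-\int_Ac\,d\mu=\int\sqrt{1-(|t|I_A)^2}\,d\mu\le\sqrt{1-\epsilon'^2}.$$

This proves the second inequality. Finally, (3) follows because $\frac12\log(1-\epsilon^2)<-\epsilon^2/2$. □

### Proof of Theorem 4

We use the change-of-measure argument of Bahadur (1960). If $R(\epsilon)=\infty$ there is nothing to prove. Otherwise take $A$ with $\int_A|t|\,d\mu>\epsilon$. Shrinking $A$ cannot increase $\int_Ac\,d\mu$, so we may assume that $|t|$ is bounded away from $0$ and $1$ on $A$. Put

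$$\lambda=I_A\operatorname{artanh}t,\qquad Z(\theta)=Ee^{-\theta\lambda(W)\sigma},\qquad \frac{dQ_\theta}{dF}=\frac{e^{-\theta\lambda\sigma}}{Z(\theta)}.$$

Direct calculation gives $Z(1)=1-\int_Ac\,d\mu$ and $Z'(1)=0$. Hence, as $\theta\downarrow1$,

$$\mathrm{KL}(Q_\theta\|F)=\theta Z'(\theta)/Z(\theta)-\log Z(\theta)\to-\log\Big(1-\int_Ac\,d\mu\Big).$$

Fix $\theta>1$. On $A$, the conditional mean of $\sigma$ under $Q_\theta$ is $\tanh((1-\theta)\lambda)$. It is bounded away from zero, and its sign is opposite to that of $t$. The density $dQ_\theta/dF$ is also bounded away from zero.

Consistency under $Q_\theta$ therefore forces $\mu(A\cap\{\psi_n=\phi_B\})\to0$ in $Q_\theta$-probability. Here $\phi_B$ and $\mathcal E$ still refer to $F$. Thus $Q_\theta^n\{\mathcal E(\psi_n)>\epsilon\}\to1$. Apply (5), let $\theta\downarrow1$, and optimize over $A$. □

### Proof of Theorem 5

We repeat, at infinitely many scales, a star-shaped configuration in which a light center outvotes each of many leaves.

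Put $s=d+p$ and $J=\lfloor e^{s/64}\rfloor\ge518$. There are unit vectors $e_1,\dots,e_J$ with pairwise inner products at most $1/4$. Indeed, for independent normalized random sign vectors, each pair fails with probability at most $e^{-s/32}$, and $\binom J2e^{-s/32}<1$.

Let $v_0=0$ and $v_i=\varrho e_i$. Here $\varrho=0.9$ for the first kernel, and $\varrho^2=\frac23\log J$ for the Gaussian kernel. For distinct $i,j\ge1$ we have $\|v_i-v_j\|^2\ge\frac32\varrho^2$. In both cases $K_1$ is continuous at every $v_j-v_i$, and for $i\ge1$,

$$K_1(-v_i)\ge J^{-2/3},\qquad \sum_{j\ge1}K_1(v_j-v_i)\le2.$$

With $\alpha=3J^{-1/3}<1/2$, it follows that

$$-\alpha K_1(v_0-v_i)+\frac{1-\alpha}J\sum_{j\ge1}K_1(v_j-v_i)\le-\frac1J,\qquad i\ge1.\tag{9}$$

Let $\xi_1,\xi_2,\dots$ be iid, equal to $v_0$ with probability $\alpha$ and otherwise uniform on $\{v_1,\dots,v_J\}$. We choose sample sizes $n_1<n_2<\cdots$ recursively, and write $g_k=h_1(n_k)$.

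The sum $\Sigma_k=\sum_{j<k}g_j\xi_j$ takes finitely many values. Let $p_k$ be their least probability and $d_k$ their least mutual distance, with $d_1=\infty$. Both are determined by $n_1,\dots,n_{k-1}$. Take $n_k$ so large that

$$g_k\le g_{k-1}/k\ \ (k\ge2),\qquad n_kp_k^2\ge k,\qquad K_1(u)\le p_k/k\ \text{ for }\|u\|\ge d_k/g_k-4\varrho .$$

Under $F$, let $\delta\equiv1$ and $\mathbf Z=\sum_kg_k\xi_k$, and let $\sigma$ be independent of the $\xi_k$ with mean $2\epsilon$. Then $\mathcal E(\phi)=2\epsilon\mu\{\phi=0\}$. Also, $\mathbf Z=\Sigma_k+g_k(\xi_k+\zeta_k)$ with $\|\zeta_k\|\le\varrho/k$.

Obtain $Q_k$ by changing the conditional mean of $\sigma$ to $-2\epsilon$ on $\{\xi_k=v_0\}$. Then

$$\mathrm{KL}(Q_k\|F)\le2\alpha\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le\frac{32}3\alpha\epsilon^2\le33e^{-s/192}\epsilon^2.$$

Let $H_k$ be the set of points $z=y+g_k(v_i+\zeta)$, where $y$ is a value of $\Sigma_k$, $i\ge1$ and $\|\zeta\|\le\varrho/k$. Then $\mu(H_k)\ge1-\alpha$. Splitting according to whether $\Sigma_k=y$, and using (9), we get

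$$E_{Q_k}\Big[\sigma K_1\Big(\frac{\mathbf Z-z}{g_k}\Big)\Big]\le2\epsilon P\{\Sigma_k=y\}\Big(-\frac1J+o(1)\Big)+\frac{p_k}k\le-\frac{\epsilon p_k}J$$

for large $k$, uniformly in $z\in H_k$.

By Chebyshev's inequality, $Q_k^{n_k}\{\phi_{n_k,h(n_k)}(z)=1\}\le J^2/(k\epsilon^2)$. Hence $\mu(H_k\cap\{\phi_{n_k,h(n_k)}=1\})\to0$ in probability under $Q_k^{n_k}$. Since $2\epsilon(1-\alpha)>\epsilon$, we obtain $Q_k^{n_k}\{\mathcal E(\phi_{n_k,h(n_k)})>\epsilon\}\to1$. Now apply (5). □

### Proof of Theorem 6

Condition on $W_1,\dots,W_n$, and let $h$ be in the stated range. The moment assumption gives $\kappa(x)=O(1/x)$. Apply Lemma 1(b) with $\nu=\mu_n$, $f=t$ and cutoff $|h|^{1/2}$. It shows that the conditional mean of $\hat t_{n,h}$ is within $o(1/\log n)$ of $t$ in $L_1(\mu_n)$, uniformly in $h$ and in the $W_i$. The same holds for $\bar t_{n,h}$, since cells have diameter at most $r|h|$.

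At $W_i$, both estimates are weighted averages of the $\sigma_j$, with weights at most $q_i=B/\{bn\mu_n(C(W_i))\}$. By Hoeffding's inequality, both are within $n^{a/4}\sqrt{q_i}$ of their conditional means for all $i$ and $h$, except with probability at most $4n|G_n|\exp(-n^{a/2}/2)$.

There are $O(n^{1-a})$ occupied cells, so the Cauchy–Schwarz inequality gives $n^{-1}\sum_i\sqrt{q_i}=O(n^{-a/2})$. Outside the exceptional event, therefore, $\Gamma_n(h)=o(1/\log n)$ uniformly in $h$. This implies (2). □

### Proof of Lemma 1

Two points in the same cell of $\mathbb R^{s_j}$ are less than $rh_j$ apart. Hence $k_h\ge b\bar k_h$, which is the first claim in (a).

Let $u\in\mathbb R^{s_j}$, let $C\subset\mathbb R^{s_j}$ be a cell, and let $w\in C$ with $\|w-u\|\ge a$. Every $y$ in the cube $(u-C)/h_j$ satisfies $\bar K_j(y)\ge k_h(w,u)$ and $\|y\|\ge a/|h|-r$. These cubes are disjoint and have volume $(r/\sqrt{s_j})^{s_j}$. Summing over them completes (a).

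By (a), for every $u$,

$$\int\frac{k_h(w,u)I\{\|w-u\|\ge a\}}{M_Q^{k_h}(w)}\,\nu(dw)\le b^{-1}\kappa(a/|h|).$$

Splitting at $\|w-u\|=a$ and using Fubini's theorem gives (b).

The case $a=0$ shows that $\mathcal K_h$ has norm at most $\kappa(0)/b$ on $L_1(\nu)$. By (b), $\mathcal K_hf\to f$ for continuous, compactly supported $f$. By density, this holds for all $f\in L_1(\nu)$. Averaging over cells is a contraction and converges uniformly on the same dense class, so the conclusion also holds for $\bar k_h$. Finally, $\nu(C(w))>0$ for $\nu$-almost all $w$. This proves (c). □

### Proof of Lemma 2

Fix $T\in(0,\infty)$. We show that every law $Q$ has a weakly open neighborhood $\mathcal U_Q$ and a pair $h_Q=(2^{-i},2^{-i})$, $i\ge k_0$, such that

$$\limsup_{n\to\infty}\frac1n\log P\{F_n\in\mathcal U_Q,\ \Gamma_n(h_Q)>\tau\}\le-T.\tag{10}$$

This suffices. Finitely many $\mathcal U_Q$ cover the compact set $\{\mathrm{KL}(\cdot\|F)\le T\}$, and by (G3) their pairs $h_Q$ eventually lie in $G_n$. By Sanov's theorem, $F_n$ misses all these neighborhoods with probability at most $e^{-nT+o(n)}$. Since $T$ is arbitrary, the lemma follows.

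To prove (10), use Lemma 1(c) to choose $h=h_Q$ with $|h|<\tau/4$, such that the ratios $N_Q^k/M_Q^k$ for $k=k_h$ and $k=\bar k_h$ are less than $\tau/4$ apart in $L_1(\nu)$.

For $\zeta>0$, bounded $k,\bar k\ge0$, and a law $Q'$ with first marginal $\nu'$, define

$$\Psi(Q';k,\bar k)=\int\bigg(\bigg|\frac{N_{Q'}^k}{M_{Q'}^k+\zeta}-\frac{N_{Q'}^{\bar k}}{M_{Q'}^{\bar k}+\zeta}\bigg|+\frac\zeta{M_{Q'}^k+\zeta}+\frac\zeta{M_{Q'}^{\bar k}+\zeta}\bigg)d\nu'.$$

When $|N|\le M$ we have $|N/M-N/(M+\zeta)|\le\zeta/(M+\zeta)$. Therefore

$$\Gamma_n(h)\le\tau/4+\Psi(F_n;k_h,\bar k_h).\tag{11}$$

By dominated convergence, we can fix $\zeta$ so that $\Psi(Q;k_h,\bar k_h)<\tau/4$.

On the convex set $\{|N|\le M\}$, the partial derivatives of $N/(M+\zeta)$ and $\zeta/(M+\zeta)$ are at most $1/\zeta$ in absolute value. With $g=3\zeta^{-1}(|k_h-k|+|\bar k_h-\bar k|)$, it follows that

$$|\Psi(Q';k_h,\bar k_h)-\Psi(Q';k,\bar k)|\le\iint g\,d\nu'd\nu'.\tag{12}$$

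Put $g_0=3(B+1)/\zeta$ and $\theta=4(2T+\log2)/\tau$. By density in $L_1(\nu\otimes\nu+\mu\otimes\mu)$, we can choose continuous, compactly supported $k$ and $\bar k$, with $0\le k\le B$ and $0\le\bar k\le1$, such that

$$\iint g\,d\nu\,d\nu<\tau/8,\qquad\iint g\,d\mu\,d\mu\le g_0e^{-\theta g_0}.$$

The map $Q'\mapsto\Psi(Q';k,\bar k)$ is weakly continuous. Indeed, along a weakly convergent sequence, the functions $N$ and $M$ converge pointwise, are equicontinuous, and vanish outside a fixed compact set. So the integrands converge uniformly to a bounded continuous function. Hence

$$\mathcal U_Q=\{Q':\Psi(Q';k,\bar k)<3\tau/8\}$$

is open, and it contains $Q$ by (12).

On the event in (10), inequalities (11) and (12) give $\iint g\,d\mu_nd\mu_n>3\tau/8$. Since $g\le g_0$, for large $n$ this implies

$$U_n:=\frac1{n(n-1)}\sum_{i\ne j}g(W_i,W_j)>\frac\tau4.$$

As in Hoeffding (1963), $U_n$ is an average, over permutations of the data, of means of $\lfloor n/2\rfloor$ iid copies of $g(W_1,W_2)$. By convexity, $e^{\theta g}\le1+e^{\theta g_0}g/g_0$, so $Ee^{\theta g(W_1,W_2)}\le2$. The inequalities of Jensen and Markov now give

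$$P\{U_n>\tau/4\}\le(2e^{-\theta\tau/4})^{\lfloor n/2\rfloor}=e^{-2T\lfloor n/2\rfloor}.$$

This proves (10). □

### Proof of Lemma 3

We replace the set on which the classifier errs by a set determined by $o(n)$ observations, and apply a Chernoff bound to the other observations. The argument combines Maurey's sampling method (Pisier 1981) with sample compression (Littlestone and Warmuth 1986). The covering constant affects only the number of retained observations, which is why it does not reach the exponent.

We may assume that $\sqrt{2a}<(\epsilon-\epsilon')/2$.

*Step 1: the Chernoff parameter.* For $x\in\mathbb R$ let

$$\varphi(w,x)=E(e^{-x\sigma}\mid W=w)=\cosh x-t(w)\sinh x.$$

Its infimum over $x$ is $1-c(w)$, approached as $x\to\operatorname{artanh}t(w)\in[-\infty,\infty]$.

Truncate $\operatorname{artanh}t$ at a large level $\Lambda$, and approximate the result in $L_1(\mu)$. This gives a continuous, compactly supported $\lambda_0$ with $|\lambda_0|\le\Lambda$ and

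$$\int\{\varphi(w,\lambda_0(w))-1+c(w)\}\,d\mu\le a/2.$$

Let $\lambda(w)$ be the value of $\lambda_0$ at the center of $C(w)$. Only pairs with $|h|\le\tau$ can satisfy $\Gamma_n(h)\le\tau$. If $\tau\le1$ is small enough, uniform continuity gives, for all such $h$,

$$\int\{\varphi(w,\lambda(w))-1+c(w)\}\,d\mu\le a.$$

The integrand is nonnegative. Hence, for every Borel set $A$,

$$E\exp\{-I_A(W)\lambda(W)\sigma\}\le1-\int_Ac\,d\mu+a.\tag{13}$$

Moreover, $\varphi\ge1$ wherever $\lambda t\le0$, so $\int_{\{\lambda t\le0\}}c\,d\mu\le a$. Since $c\ge t^2/2$, this gives $\int_{\{\lambda t\le0\}}|t|\,d\mu\le\sqrt{2a}$.

Let $\mathcal C$ be the set of cells on which $\lambda\ne0$, let $U$ be their union, and put $\chi=\operatorname{sign}\lambda$. By (G2), $|\mathcal C|\le J_n$ for a sequence $1\le J_n=o(n)$ that does not depend on $h$.

Write $N=N_{F_n}^{k_h}$ and $M=M_{F_n}^{k_h}$. The set $A=\{w\in U:\chi(w)N(w)\le0\}$ contains $\{\phi_{n,h}\ne\phi_B,\ \lambda t>0\}$. On the event in the lemma, therefore,

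$$\int_A|t|\,d\mu>\epsilon-\sqrt{2a}.\tag{14}$$

*Step 2: compression.* Fix $0<\gamma<\min\{1,(\epsilon-\epsilon')/2\}$, and put $q=\lceil4B\kappa(0)J_n/\gamma^4\rceil=o(n)$. For a multiset $\mathbf i=\{i_1,\dots,i_q\}$ of indices from $\{1,\dots,n\}$, and for a probability measure $\nu$, define

$$N_{\mathbf i}(w)=\frac1q\sum_{l=1}^q\sigma_{i_l}k_h(w,W_{i_l}),\qquad\|f\|_\nu=\sum_{C\in\mathcal C,\ \nu(C)>0}\frac1{\nu(C)}\int_C|f|\,d\nu .$$

By Lemma 1(a), $\|M\|_\nu\le\kappa(0)$ for every $\nu$.

Hold the data fixed and draw the indices independently and uniformly. Then $N_{\mathbf i}(w)$ has mean $N(w)$ and variance at most $BM(w)/q$. By the Cauchy–Schwarz inequality, the mean of $\|N_{\mathbf i}-N\|_\nu$ is at most $(J_nB\kappa(0)/q)^{1/2}\le\gamma^2/2$. Consequently, for every sample there is an $\mathbf i$ with

$$\|N_{\mathbf i}-N\|_\mu+\|N_{\mathbf i}-N\|_{\mu_n}\le\gamma^2.\tag{15}$$

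Define

$$A_{\mathbf i}=\{w\in U:\chi(w)N_{\mathbf i}(w)\le\gamma\mu(C(w))\}.$$

This set depends on the data only through the observations indexed by $\mathbf i$.

Suppose that the event in the lemma occurs and that $\mathbf i$ satisfies (15). On $A\setminus A_{\mathbf i}$ we have $|N_{\mathbf i}-N|>\gamma\mu(C(w))$, so $\mu(A\setminus A_{\mathbf i})\le\gamma$. By (14),

$$\int_{A_{\mathbf i}}|t|\,d\mu>\epsilon'.\tag{16}$$

At each sample point $w\in A_{\mathbf i}$, Lemma 1(a) gives

$$(\chi\hat t_{n,h})_+(w)\le\frac{\gamma\mu(C(w))+|N_{\mathbf i}(w)-N(w)|}{b\,\mu_n(C(w))}.$$

Integrating, and using (15) and $\Gamma_n(h)\le\tau$, we obtain

$$\int_{A_{\mathbf i}}(\chi\bar t_{n,h})_+\,d\mu_n\le\tau+2\gamma/b=:\beta^2.$$

Let $U'$ be the union of the cells in $\mathcal C$ on which $\chi\bar t_{n,h}\le\beta$. Then $\mu_n(A_{\mathbf i}\setminus U')\le\beta$. Since $\lambda$ is constant on cells,

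$$\frac1n\sum_{j=1}^nI\{W_j\in A_{\mathbf i}\cup U'\}\lambda(W_j)\sigma_j\le\int_{U'}|\lambda|\chi\bar t_{n,h}\,d\mu_n+\Lambda\beta\le2\Lambda\beta.\tag{17}$$

*Step 3: the union bound.* We have shown that the event in the lemma implies (16) and (17) for some multiset $\mathbf i$ and some union $U'$ of cells in $\mathcal C$. There are at most $\binom{n+q}q2^{J_n}=e^{o(n)}$ such pairs.

Fix one pair and condition on the observations indexed by $\mathbf i$. The set $A_{\mathbf i}\cup U'$ is then fixed. If (16) holds, the right side of (13) for this set is at most $e^{-R(\epsilon')}+a$.

The other $n'\in[n-q,n]$ observations are still iid with law $F$. Under (17), their terms sum to at most $2\Lambda\beta n+\Lambda q$. By Markov's inequality, this has conditional probability at most

$$e^{2\Lambda\beta n+\Lambda q}\big(e^{-R(\epsilon')}+a\big)^{n'}.$$

These bounds are uniform in $h$. The limit superior in the lemma is therefore at most $2\Lambda\beta+\log(e^{-R(\epsilon')}+a)$. Since $\Lambda$ was fixed first, we can take $\gamma$ and $\tau$ so small that $2\Lambda\beta\le a$. □
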